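# Mutilated Chessboards for Trominoes Encode All Frege Proofs: The Reach of Semidefinite Programming in Tiling Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semidefinite relaxation of the satisfiability problem refutes every board that has no domino tiling. We show that straight trominoes behave in the opposite way. Every 3CNF formula with a Frege refutation of size $S$ reduces, by substituting functions of at most 32 variables, to the tiling formula of an untileable square board of side $S^{O(1)}$ that lacks squares only in its top row. These boards have quasipolynomial Frege refutations, so they are complete for Frege up to a quasipolynomial. Some of them, of side $n$, need level $n^{\Omega(1)}$ of the semidefinite hierarchy. Unless Blum integers can be factored by polynomial-size circuits, no automatizable proof system that is closed under such reductions refutes them all in polynomial size. We also show that, for any fixed tile set, level $O(c)$ detects every boundary-word obstruction with values in a torsion-free nilpotent group of class $c$. For the Wang tiles of any finitely presented group, on large boards, the least such class determines the level up to a constant factor.

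**Key words:** satisfiability, semidefinite programming, tiling groups, Frege systems.

## 1. Introduction

McCarthy [21] proposed the mutilated chessboard as a challenge for proof procedures, because its solution uses a colouring that the statement does not mention. De Klerk, van Maaren and Warners [13] showed that a semidefinite relaxation, built from the clauses alone, solves it. Colourings are the abelian case of the boundary-word method of Conway and Lagarias [10] (see also Thurston [27]), which can use any group. We ask how much of that method can be automated, by semidefinite programming or by any other general-purpose procedure.

For semidefinite programming the answer is the torsion-free nilpotent part. For a fixed tile set, an obstruction in such a group of class $c$ is detected at level $O(c)$ of the hierarchy, whatever the size of the board (Theorem 3.1). For the Wang tiles of any finitely presented group, on large boards, we prove a matching lower bound (Theorem 3.2).

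Our main result concerns horizontal bars of length $h\ge3$ and vertical bars of length $v\ge2$, for instance straight trominoes. Here a free group appears. We show that every 3CNF formula with a Frege refutation reduces locally to an untileable rectangle with some squares removed from its top row. The size of the rectangle is polynomial in that of the refutation. Conversely, these boards have quasipolynomial Frege refutations (Theorem 5.1). Thus a proof system that handles them efficiently, and is closed under local reductions, is as strong as Frege. This gives a polynomial lower bound on the semidefinite level. If factoring is hard, it also rules out efficient proof search in any such system (Corollaries 5.1 and 5.2).

Earlier work shows that domino formulas are hard for resolution [1, 12] and, in a variant, for bounded-depth Frege systems [16]. Tiling is NP-complete for bars on boards with holes [4], and for a large set of rectangles on boards without holes [22]. Those constructions do not apply here, since tiling by two bars is polynomially solvable when there are no holes [17]. Atserias and Ochremiak [2] classify the constraint languages that have bounded level, but their instances are not confined to a planar board. The principles previously known to us to be complete for Frege describe proofs or computations: consistency statements [5, 8] and local improvement principles [18].

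The use of commutators as conjunctions comes from Barrington [3]. It was carried over to free groups by Robinson [24], underlies picture-hanging puzzles [14], and has been formalized in bounded arithmetic [11]. Buss [9] used words in a group to give Frege proofs of planar crossing principles. Our contribution is to turn a whole proof into a planar diagram in which every cell depends on boundedly many variables.

The next three subsections fix notation. Section 2 attaches a group to a formula, and Section 3 treats nilpotent obstructions. Section 4 describes the boards, and Section 5 proves the main theorem. We end with some open questions.

### 1.1. TILING FORMULAS

A *region* is a finite union of grid squares bounded by a simple closed curve. Fix a finite set $\mathcal T$ of regions, the *tiles*, and a region $B$, the *board*. A *placement* is a translate of a tile that lies in $B$. The formula $\Phi(B)$ has a variable $p_\tau$ for each placement $\tau$. Each square $\sigma$ of $B$ contributes the clauses
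$$\bigvee_{\tau\ni\sigma}p_\tau,\qquad \neg p_\tau\vee\neg p_{\tau'}\quad(\tau\ne\tau',\ \sigma\in\tau\cap\tau').$$

If $B$ has no domino tiling, Hall's theorem gives a set of equally coloured squares with too few neighbours. The corresponding clauses contain a covering formula of the type treated in [13, Theorem 6.1]. So the relaxation of [13] refutes every untileable board for dominoes.

### 1.2. THE SEMIDEFINITE HIERARCHY

Let $\Psi$ be a finite system of constraints on variables with finite domains, such as a CNF formula. A *$k$-junta* is a function of the assignment that depends on at most $k$ variables. Level $d$ of the sum-of-squares hierarchy [20] is the following feasibility problem.

$(\mathrm D_d)$ Find a linear functional $E$ on the span of the real $2d$-juntas such that

1. $E(1)=1$;
2. $E(f^2)\ge0$ for every $f$ in the span of the $d$-juntas;
3. for each constraint, $E(f)=0$ for every $2d$-junta $f$ that vanishes whenever that constraint holds.

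We write $\operatorname{lev}(\Psi)$ for the least $d$ such that $(\mathrm D_d)$ is infeasible. If $d$ is at least the clause length, the first and second moments of a solution, in $\pm1$ variables, solve the relaxation of [13].

### 1.3. LOCAL REDUCTIONS

A statement about assignments is a *$q$-consequence* of $\Psi$ if it is implied by the constraints whose variables lie in some set $Q$ of size at most $q$.

DEFINITION 1.1. A *$q$-reduction* from $\Psi$ to a CNF formula $\Phi$ replaces each variable of $\Phi$ by a Boolean $q$-junta in the variables of $\Psi$, so that every clause of $\Phi$ becomes a $q$-consequence of $\Psi$.

LEMMA 1.1. (a) *Let $E$ solve $(\mathrm D_d)$ for $\Psi$. If $f$ is a $(2d-q)$-junta and $f=0$ is a $q$-consequence, then $E(f)=0$.*

(b) *If $\Psi$ has a $q$-reduction to $\Phi$, then $\operatorname{lev}(\Psi)\le q(\operatorname{lev}(\Phi)+1)$.*

*Proof.* (a) Write $f=\sum_\alpha f\,\mathbf 1_\alpha$, where $\alpha$ runs over the assignments to $Q$. In every nonzero term $\alpha$ violates a constraint, so condition 3 applies.

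(b) Let $\rho$ be the reduction and let $E$ solve $(\mathrm D_{q(d+1)})$ for $\Psi$. By (a), $f\mapsto E(f\circ\rho)$ solves $(\mathrm D_d)$ for $\Phi$. □

## 2. Boundary Words and Local Relations

### 2.1. THE GROUP OF A FORMULA

Let $G$ be a group, and let $\Sigma\subseteq G$ contain $1$ and be closed under inverses. A *$q$-letter* is a $q$-junta with values in $\Sigma$. A *word* is a string of letters and their formal inverses. Under each assignment it has a value in $G$. We put $[P,Q]=PQP^{-1}Q^{-1}$.

DEFINITION 2.1. A *relator* is a word $R$ of length at most four such that "$R$ has value $1$" is a $q$-consequence of $\Psi$. The group $\Gamma_q(\Psi,\Sigma)$ is generated by the $q$-letters, subject to these relators. The *area* of a word is the least number of conjugates of relators whose product is freely equal to it.

A word has finite area exactly when it is trivial in $\Gamma_q$. If $\Psi$ is satisfiable, a word of constant letters with finite area has value $1$. So a constant word with finite area and a different value is a certificate of unsatisfiability. Such a certificate can be drawn in the plane.

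LEMMA 2.1. *Let $W$ have length $L$ and area $A<\infty$. For some $m$ polynomial in $L+A$ there is a* tableau *of $q$-letters, with rows $0,\dots,m$ of length $m$, that has the following properties. Row $0$ is $W$ followed by $1$'s, and row $m$ consists of $1$'s. Consecutive rows agree outside a* window *of four adjacent positions, and the equality of their products over the window is a $q$-consequence.*

*Proof.* By van Kampen's lemma [7], $W$ is freely equal to a product of $A$ conjugates of relators, with conjugators of length at most $L+4A$. So polynomially many insertions and deletions of relators and of cancelling pairs turn $W$ into the empty word. Read formal inverses as pointwise inverses. Perform each insertion or deletion by exchanging the subword with a block of $1$'s, and shift letters by the moves $(s,1)\leftrightarrow(1,s)$. Finally, pad with $1$'s. □

We call $3$-letters, and words in them, *basic*. For a letter $s$ and a condition $\kappa$, let $s[\kappa]$ equal $s$ when $\kappa$ holds and $1$ otherwise.

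LEMMA 2.2. *Let $\kappa$ be a condition on one variable. Let $s,s'$ be basic letters with $s=s[\kappa]$ and $s'=s'[\neg\kappa]$, and let $U$ be a basic word. Then $[s,Us'U^{-1}]$ has area $O((|U|+1)^2)$ in $\Gamma_4$.*

*Proof.* One relator splits a basic letter $u$ as $u[\kappa]\,u[\neg\kappa]$. One relator exchanges a letter of the form $u[\kappa]$ with a letter of the form $u'[\neg\kappa]$. Hence $O(|U|^2)$ relators turn $U$ into $U_0U_1$, where $U_0$ has only letters of the second form and $U_1$ only letters of the first. Now move $s'$ through $U_1$, and then move $s$ through $U_0s'U_0^{-1}$. □

### 2.2. BOUNDARY INVARIANTS

A *$G$-invariant* for $\mathcal T$ labels each directed grid edge $e$ by some $g_e\in G$. Opposite directions get inverse labels, and the product around every translate of a tile must be $1$. The invariant *obstructs* $B$ if the product around the boundary of $B$ is not $1$. Such labellings describe the homomorphisms from the tile homotopy group of [10] to $G$. Colouring arguments are the case of abelian $G$.

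LEMMA 2.3. *Let $q$ be the total number of squares in the tiles. For every $G$-invariant, the word of labels around $B$ has area at most $|B|$ in $\Gamma_q(\Phi(B),G)$.*

*Proof.* Let $\tau$ be a placement. The product around $\tau$ is $1$, so the labels on its boundary can be written as $g_{zz'}=\eta(z)^{-1}\eta(z')$. Extend $\eta$ arbitrarily to the interior vertices, and put $\lambda_\tau(zz')=\eta(z)^{-1}\eta(z')$ on all edges of $\tau$.

Define a $q$-letter $s_e$ as follows. It equals $\lambda_\tau(e)$ if $\tau$ is the only chosen placement containing both squares adjacent to $e$. Otherwise it equals $g_e$. On the boundary of $B$ it is the constant $g_e$.

If the clauses of a square hold, exactly one chosen $\tau$ covers it, and $s_e=\lambda_\tau(e)$ on all four of its edges. So the word around each square is a relator. The boundary word of $B$ is freely equal to a product of $|B|$ conjugates of these words. □

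## 3. The Level for Nilpotent Obstructions

### 3.1. A SUFFICIENT CONDITION FOR BOUNDED LEVEL

Put $\gamma_1(G)=G$ and $\gamma_{k+1}(G)=[\gamma_k(G),G]$. The elements with a positive power in $\gamma_{c+1}(G)$ form a normal subgroup. The quotient by it is the largest torsion-free nilpotent quotient of class at most $c$. For $g\neq1$, let $c(g)\le\infty$ be the least $c$ for which $g$ survives in this quotient.

Let $I$ be the augmentation ideal of the group algebra $\mathbb RG$. The theorem of Jennings and Hall [23, Chapter IV] states that $g-1\in I^{c+1}$ if and only if a positive power of $g$ lies in $\gamma_{c+1}(G)$.

LEMMA 3.1. *If a constant word with value $g\ne1$ has finite area in $\Gamma_q(\Psi,G)$, then $\operatorname{lev}(\Psi)\le q(c(g)+3)$.*

*Proof.* Let $c=c(g)$ be finite, and suppose that $E$ solves $(\mathrm D_d)$ with $d=q(c+3)$. Telescoping a product of conjugates of relators $R_i$ gives an identity of $\mathbb RG$-valued functions
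$$g-1=\sum_i U_i(R_i-1)V_i,$$
where $U_i,V_i$ are words. Write each factor of $U_i$ and $V_i$ as $1+z$, where $z$ takes values in $I$, and expand modulo $I^{c+1}$.

Each surviving term contains at most $c$ factors $z$, so it is a $(c+4)q$-junta. Its vanishing is a $q$-consequence. Apply $E$ coordinatewise in $\mathbb RG/I^{c+1}$. Lemma 1.1(a) gives $g-1\in I^{c+1}$, contrary to the choice of $c$. □

Lemmas 2.3 and 3.1 give the following theorem.

THEOREM 3.1. *If $B$ is obstructed by an invariant with values in a torsion-free nilpotent group of class $c$, then $\operatorname{lev}(\Phi(B))=O(c)$. The constant depends only on $\mathcal T$.*

The relaxation does not need to be told the invariant. Only its linear equations were used, so for fixed $c$ and $\mathcal T$ the refutation is found in polynomial time by Gaussian elimination.

### 3.2. THE CONDITION IS SHARP

Every finitely presented group $G$ has a finite generating set $\Sigma=\Sigma^{-1}$, containing $1$, such that the true equations $st=u$ with $s,t,u\in\Sigma$ present $G$. Fix one. The *Wang tiles* of $G$ are the unit squares with sides coloured from $\Sigma$ so that
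$$\text{top}\cdot\text{right}=\text{left}\cdot\text{bottom}.$$

Given a word $w$ over $\Sigma$, colour the top of an $n\times n$ board by $w$ followed by $1$'s, and colour the other three sides by $1$'s. The CNF formula $\Theta_n(w)$ has a variable for each interior edge and colour. It says that each edge has exactly one colour and that each square is a Wang tile.

One row of tiles can perform the move $(s,t)\leftrightarrow(st,1)$ whenever $st\in\Sigma$: give the edge between the two squares the colour $t$. Hence two words with the same value, padded with enough $1$'s, are the top and bottom of a tiled rectangle whose sides have colour $1$.

For the lower bound we use flow equations. There is an $\varepsilon>0$ such that, for every even $N\ge4$, some cubic graph on $N$ vertices has at least $\varepsilon|U|$ edges leaving each vertex set $U$ with $|U|\le N/2$. Orient such a graph. For $r\ge2$, let $\Psi_{N,r}$ have a variable $x_e\in\mathbb Z_r$ for each edge. At vertex $i$ the net outflow must equal $\beta_i$, where one $\beta_i$ is $1$ and the others are $0$. This system is unsatisfiable.

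The next proof is that of Grigoriev [15] and Schoenebeck [25]. We include it because we need uniformity in $r$.

LEMMA 3.2. $\operatorname{lev}(\Psi_{N,r})>\varepsilon N/12$.

*Proof.* Let $d\le\varepsilon N/12$, let $\zeta$ be a primitive $r$th root of unity, and put $\chi_u(x)=\zeta^{\langle u,x\rangle}$. A vector $y\in\mathbb Z_r^N$ combines the constraints into an equation $\langle\delta y,x\rangle=\langle y,\beta\rangle$.

Call $y$ *small* if its support has size at most $N/6$. By expansion, if $y$ has support at most $N/2$ and $\delta y$ has support at most $2d$, then $y$ is small. Also, $\delta$ is injective on small vectors. For $u$ with support at most $2d$, put $E(\chi_u)=\zeta^{\langle y,\beta\rangle}$ if $u=\delta y$ with $y$ small, and $E(\chi_u)=0$ otherwise. Then $E(1)=1$, and $E$ is real on real functions.

On vectors with support at most $d$, differing by $\delta y$ with $y$ small is an equivalence relation. In each class fix $u_0$ and write $u=u_0+\delta y_u$ with $y_u$ small. For real $f=\sum f_u\chi_u$ we obtain
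$$E(f^2)=\sum_{\text{classes}}\Bigl|\sum_u f_u\zeta^{\langle y_u,\beta\rangle}\Bigr|^2\ge0.$$

Finally, let $f\ne0$ be a $2d$-junta that vanishes whenever the constraint at $i$ holds. Then $f$ depends on all three edges at $i$. Put $\omega=\zeta^{-\beta_i}\chi_{\delta\mathbf 1_i}$. The criterion for smallness gives $E(f\omega^j)=E(f)$ for all $j$. Since $f\sum_{j=0}^{r-1}\omega^j=0$, it follows that $E(f)=0$. □

LEMMA 3.3. *Let $k=3N/2$. If $g^r\in\gamma_{k+1}(G)$, then the constant letter $g$ is trivial in $\Gamma_7(\Psi_{N,r},G)$.*

*Proof.* The constant letters define a homomorphism from $G$ to $\Gamma_4$. We first show that it kills $\gamma_{k+1}(G)$.

Work in the subgroup generated by the basic letters. Let $M_{e,t}$ be the normal closure there of the basic letters $s$ with $s=s[x_e=t]$. For every edge $e$, the image of $G$ lies in $\prod_t M_{e,t}$. Commutators of normal subgroups distribute over products and are contained in intersections. Using each of the $k$ edges once, we find that the image of $\gamma_k(G)$ lies in
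$$\prod_\alpha M_\alpha,\qquad M_\alpha=\bigcap_e M_{e,\alpha_e},$$
where $\alpha$ runs over all assignments.

Each $\alpha$ violates a constraint, say the one on $x_1,x_2,x_3$. So for every $u\in G$ a relator gives
$$u=u[x_1\ne\alpha_1]\cdot u[x_1=\alpha_1,x_2\ne\alpha_2]\cdot u[x_1=\alpha_1,x_2=\alpha_2,x_3\ne\alpha_3].$$
By Lemma 2.2 each factor centralizes $M_\alpha$. Thus $\gamma_{k+1}(G)$ is killed, and $g^r=1$ in $\Gamma_4$.

For a condition $\kappa$ on three variables, $s\mapsto s[\kappa]$ defines a homomorphism $\Gamma_4\to\Gamma_7$. A basic letter is the product of its restrictions to the assignments of its variables. Hence every basic letter with values in $\langle g^r\rangle$ is trivial in $\Gamma_7$.

Let $s_e=g^{x_e}$, reading $x_e$ in $\{0,\dots,r-1\}$. In $\Gamma_7$ these letters commute with each other and with $g$. At vertex $i$, consider $g^{-\beta_i}\prod_{e\ni i}s_e^{\pm1}$, with signs given by the orientation. In $\Gamma_7$ it equals a single basic letter, whose value lies in $\langle g^r\rangle$ whenever the constraint at $i$ holds. One relator changes its other values to $1$, so it is trivial. Multiplying over all $i$ cancels the $s_e$ and leaves $g^{-1}=1$. □

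THEOREM 3.2. *Let $G$ be finitely presented and let $w$ have value $g\ne1$. If $c(g)$ is finite, then for all sufficiently large $n$*
$$C_0\,c(g)-1\le\operatorname{lev}(\Theta_n(w))\le C_1\,c(g),$$
*where $C_0>0$ is absolute and $C_1$ depends only on $\Sigma$. The upper bound holds for all $n\ge|w|$. If $c(g)=\infty$, the level tends to infinity with $n$.*

*Proof.* For the upper bound, let $s_e$ be the colour of $e$ if it has exactly one, and $1$ otherwise. The word around each square is a relator of $\Gamma_{4|\Sigma|}(\Theta_n(w),G)$. So $w$ has finite area, and Lemma 3.1 applies.

For the lower bound, take an even $N\geq 4$ with $3N/2<c(g)$. Then $g^r\in\gamma_{3N/2+1}(G)$ for some $r\ge2$. Lemmas 3.3 and 2.1 give a tableau for $g$ over $\Psi_{N,r}$.

Its letters take finitely many values. Represent these by words over $\Sigma$, padded to a common length $K$, and represent $1$ by $1$'s. For large $K$, every true window equation can be filled by Wang tiles in a rectangle of width $4K$ and of a common height. Fix such fillings, and colour the interior by $1$'s when the equation fails. Copy the colours downward outside the windows. Join $w$ to the first row by fixed tiles, and pad to any large $n$.

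Every edge colour depends on at most eight $7$-letters. Every clause holds either always or whenever one window equation does. This is a $56$-reduction from $\Psi_{N,r}$ to $\Theta_n(w)$. Now apply Lemmas 1.1 and 3.2 with $N$ as large as possible. If no $N$ is available, the bound is trivial for small $C_0$. □

COROLLARY 3.1. *The unsatisfiable formulas $\Theta_n(w)$ of a finitely presented group have uniformly bounded level if and only if the group is torsion-free nilpotent.*

## 4. Mutilated Chessboards for Bars

### 4.1. A SPECIFIC CLASS OF BOARDS

From now on the tiles are a horizontal bar of length $h\ge3$ and a vertical bar of length $v\ge2$, with $h,v$ fixed. Up to reflection, this covers every pair of lengths at least two except dominoes. Let $F$ be the free group on $a,b$, and let $\Sigma=\{1,a^{\pm1},b^{\pm1}\}$.

A *block* is a rectangle of width $h$ and height $v$. For $w\in\Sigma^m$, start with an $m\times m$ array of blocks. The board $B(w)$ is obtained by deleting the following squares from the top row of the $j$th top block.

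| $w_j$ | $1$ | $a$ | $a^{-1}$ | $b$ | $b^{-1}$ |
|---|---|---|---|---|---|
| squares deleted | none | the first | all but the first | the first two | all but the first two |

LEMMA 4.1. *There is an $F$-invariant whose product around $B(w)$ is conjugate to the value of $w$, for every $w$.*

*Proof.* Let $H=\langle X,Y\mid X^h,Y^v\rangle$. Label steps to the right by $X$ and steps downward by $Y$. This is an $H$-invariant. The sides and bottom of the full rectangle contribute $1$.

Along the top of a block we read $X^h=1$ if nothing is deleted. If the first $t$ squares are deleted, we read $YX^tY^{-1}X^{h-t}=[Y,X^t]$. If all but the first $t$ are deleted, we read $X^tYX^{h-t}Y^{-1}=[Y,X^t]^{-1}$. Up to backtracking, the resulting closed walk is the boundary of $B(w)$.

The kernel of $H\to\mathbb Z_h\times\mathbb Z_v$ is free on the commutators $[Y^j,X^t]$ with $0<j<v$ and $0<t<h$ [26, Section I.1.3]. Put $\eta(i,j)=X^iY^j$, with the origin at the top left corner. Replace each label $g_{zz'}$ by $\eta(z)g_{zz'}\eta(z')^{-1}$, which lies in this kernel. Then send $[Y,X]$ to $a$, $[Y,X^2]$ to $b$, and the other basis elements to $1$. □

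EXAMPLE. For trominoes, $B(aba^{-1}b^{-1})$ is the $12\times12$ board without squares $1,4,5,8,9,12$ of its top row. Any weighting of the squares that sums to zero on each tromino has period three. Two squares of each residue are deleted, so no colouring obstructs this board. Lemma 4.1 shows that it is untileable, and the obstruction has class two.

### 4.2. TILINGS FROM DISJOINT PATHS

For $t\in\{1,2\}$, cut a block into four *quarters of type $t$*, by a vertical line $t$ squares from its left side and a horizontal line one square below its top. Two quarters of the same type that share a side form a rectangle of width $h$ or of height $v$. This holds within one block and across adjacent blocks. Such a pair can therefore be tiled by parallel bars.

Colour the upper right and lower left quarters black, and the other two white. Each side of a block then has one quarter of each colour, and black faces white across it.

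A *string* is a directed path or cycle of adjacent blocks, together with a type. We use type $1$ for $a$ and type $2$ for $b$. A path must enter the board from above at a positive letter of its type, and leave upward at a negative one.

Disjoint strings that use all letters $w_j\ne1$ determine a tiling of $B(w)$. At each step of a string, pair the black quarter on the exit side with the white quarter that it faces. At the top of the board, the quarter needed to enter or leave is exactly the deleted one. Each visited block thus loses one black and one white quarter. The remaining two share a side, and we pair them. Unvisited blocks are tiled on their own.

In particular, *$B(w)$ is tileable if and only if $w=1$ in $F$.* Necessity follows from Lemmas 2.3 and 4.1. For sufficiency, free reduction pairs the nontrivial letters without crossings. Join a pair $i<j$ by a U-shaped string whose bottom lies in block row $\lceil(j-i)/2\rceil$.

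The same construction can be carried out locally.

LEMMA 4.2. *Let a constant word $W$ have length $L$ and area $A<\infty$ in $\Gamma_q(\Psi,\Sigma)$. Then $\Psi$ has an $8q$-reduction to $\Phi(B(w))$, where $w$ has the same value as $W$ and has length polynomial in $L+A$.*

*Proof.* Take the tableau of Lemma 2.1 and an absolute constant $K$. Divide a $Km\times Km$ array of blocks into $m$ horizontal bands and $m$ vertical strips, each $K$ blocks across. Write the rows of the tableau on the lines that bound the bands, with the $j$th letter at a middle block column of strip $j$. Row $0$ defines $w$.

Under an assignment, each letter prescribes what crosses its line at that point. A positive value prescribes a downward string of its type, a negative value an upward string, and $1$ no string.

Divide each band into *cells*: one for the window, and one for each remaining strip. Outside the window, strings run vertically. If the window equation holds, the word around the window is trivial in $F$. Free reduction then pairs its at most eight terminals without crossings, each entrance with an exit of the same type. There are finitely many such patterns, so for a suitable $K$ each is realized by disjoint paths of blocks in the cell. Fix one realization for each pattern.

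Choose the bars that cross a cell border according to the letter on that border. Choose the bars inside a cell according to its strings, and choose none if its equation fails. Each $p_\tau$ is now a function of at most eight letters. Whenever the equation of a cell holds, each of its squares is covered exactly once. So every clause becomes a $q$-consequence. □

## 5. Bars and Frege Proofs

### 5.1. BALANCED PROOFS

A Frege system is a sound and implicationally complete finite set of schematic axioms and rules. Fix one over $\neg,\wedge,\vee$. A *refutation* of $\Psi$ is a proof of $\neg\Psi$, where $\Psi$ is written as a balanced conjunction of nonempty clauses.

We translate Frege proofs into a sequent calculus. Negations are pushed to the variables. A *sequent* is a set of formulas, read as their disjunction. The initial sequents are the clauses of $\Psi$ and the sets $\{x,\neg x\}$. The rules are weakening and
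$$\frac{\Delta,\varphi,\psi}{\Delta,\varphi\vee\psi},\qquad
\frac{\Delta,\varphi\quad\ \Delta,\psi}{\Delta,\varphi\wedge\psi},\qquad
\frac{\Delta,\varphi\quad\ \Delta,\neg\varphi}{\Delta}\ \ (\text{cut}).$$
The following balancing argument is standard.

LEMMA 5.1. *If a 3CNF formula $\Psi$ has a Frege refutation of size $S$, then the empty sequent has a derivation of height $O(\log S)$ in which every sequent has $O(1)$ formulas.*

*Proof.* By Reckhow's theorem [19, Section 4.4], there is a proof $\lambda_1,\dots,\lambda_M=\neg\Psi$ of size $S^{O(1)}$ whose formulas have depth $O(\log S)$. Let $\mu_i$ be a balanced conjunction of $M$ formulas, the $j$th being $\lambda_j$ for $j\le i$ and $\lambda_1$ otherwise. The following sequents have derivations of the required kind.

1. $\{\neg\varphi,\varphi\}$ for $\varphi$ of depth $O(\log S)$, by induction on $\varphi$.
2. The set consisting of $\lambda_i$ and the negations of its premises. Substitute into a fixed derivation of the Frege rule, and use 1.
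3. $\{\neg\mu_i,\lambda_j\}$ for $j\le i$, from 1 by weakenings and $\vee$-rules.
4. $\{\neg\mu_i,\neg\lambda_{i+1},\mu_{i+1}\}$. Climb the branch on which the two conjunctions differ, using 1 for each sibling.

A bounded number of cuts gives $\{\neg\mu_i,\mu_{i+1}\}$. A balanced tree of cuts then gives $\{\neg\mu_1,\mu_M\}$. The sequent $\{\mu_1\}$ follows from 2, the sequent $\{\neg\mu_M,\neg\Psi\}$ is an instance of 3, and $\{\Psi\}$ follows from the clauses in height $O(\log S)$. Three cuts finish the derivation. □

### 5.2. FROM PROOFS TO COMMUTATORS

We work in $\Gamma_4(\Psi,\Sigma)$. To each formula we attach a class of basic words that have value $1$ whenever the formula is false.

DEFINITION 5.1. The *$\varphi$-words* are built from the empty word and the *$\varphi$-generators* by concatenation and by the operation $P\mapsto UPU^{-1}$, where $U$ is basic. No cancellation is performed. The generators are:

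- for a literal $\ell$, the basic letters $s$ with $s=s[\ell]$, and their formal inverses;
- for $\varphi\vee\psi$, the $\varphi$-generators and the $\psi$-generators;
- for $\varphi\wedge\psi$, the words that are both $\varphi$-words and $\psi$-words.

These classes are closed under inversion. If $P$ is a $\varphi$-word and $Q$ is a $\psi$-word, then
$$[P,Q]=P\,(QP^{-1}Q^{-1})=(PQP^{-1})\,Q^{-1}$$
is a $(\varphi\wedge\psi)$-generator.

The next lemma is the key to locality. The truth value of $\varphi$ may depend on all the variables, but each relator used below involves only boundedly many.

LEMMA 5.2. *There is an absolute constant $C$ such that, for every $\varphi$-word $P$, every $\neg\varphi$-word $Q$ and every basic word $U$,*
$$\operatorname{area}[P,UQU^{-1}]\le C\,|P|\,|Q|\,(|P|+|Q|+|U|)^2 .$$

*Proof.* We use induction on $\varphi$. By its construction, $P$ is freely equal to $\prod_iU_iP_iU_i^{-1}$, where the $P_i$ are nonempty $\varphi$-generators and
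$$\sum_i|P_i|\le|P|,\qquad |U_i|+|P_i|\le|P|.$$
Write $Q$ as $\prod_jV_jQ_jV_j^{-1}$ in the same way, and put $U_{ij}=U_i^{-1}UV_j$. Exchanging the factors one pair at a time gives
$$\operatorname{area}[P,UQU^{-1}]\le\sum_{i,j}\operatorname{area}[P_i,U_{ij}Q_jU_{ij}^{-1}].$$
Since $|P_i|+|Q_j|+|U_{ij}|\le|P|+|Q|+|U|$, it suffices to prove the bound, with the same $C$, for generators.

For a literal this is Lemma 2.2. Otherwise we may assume by symmetry that $\varphi=\varphi_1\vee\varphi_2$. Then $P_i$ is a $\varphi_k$-word for some $k\in\{1,2\}$. The word $Q_j$ is a generator of $\neg\varphi_1\wedge\neg\varphi_2$, so it is a $\neg\varphi_k$-word. The induction hypothesis applies. □

Define an endomorphism $\theta$ of $F$ by
$$\theta(a)=[a,b],\qquad\theta(b)=[a,b^{-1}].$$
These two elements do not commute, so they freely generate a subgroup. Hence $\theta$ is injective, and $\theta^j(a)$ is a word of length at most $4^j$ whose value is not $1$.

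LEMMA 5.3. *If a 3CNF formula $\Psi$ has a Frege refutation of size $S$, then for some $j=O(\log S)$ the constant word $\theta^j(a)$ has area $S^{O(1)}$.*

*Proof.* Take the derivation of Lemma 5.1. A *$\Delta$-word* is a concatenation of one $\varphi$-word for each $\varphi\in\Delta$.

Consider a product of boundedly many words, each a $\varphi$-word for some $\varphi\in\Delta$. Using $PQ=(PQP^{-1})P$, we can *sort* it into a freely equal $\Delta$-word with its factors in any prescribed order. This multiplies the length by at most a constant.

We claim that if $\Delta$ is derived in height at most $j$, then for each $g\in\{a,b\}$ there is a $\Delta$-word $W$ with
$$|W|\le L_j,\qquad\operatorname{area}\bigl(\theta^j(g)W^{-1}\bigr)\le A_j,$$
where $L_0=3$, $A_0=1$ and, for a constant $C'$,
$$L_{j+1}=C'L_j,\qquad A_{j+1}=4A_j+C'L_j^4. \tag{1}$$

For an initial sequent $\{\ell_1,\ell_2,\ell_3\}$, use the relator
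$$g=g[\ell_1]\cdot g[\neg\ell_1\wedge\ell_2]\cdot g[\neg\ell_1\wedge\neg\ell_2\wedge\ell_3].$$
Shorter initial sequents are treated in the same way.

For the induction step, note that $\theta^{j+1}(g)=[\theta^j(a),\theta^j(b)^{\pm1}]$. For a weakening or a $\vee$-rule, replace the four factors by the words of the premise, and sort. The same step raises $j$ for a sequent that is already derived.

For a $\wedge$-rule or a cut, let the premises be $\Delta,\varphi$ and $\Delta,\psi$. Use the first premise for $\theta^j(a)$ and the second for $\theta^j(b)^{\pm1}$. After sorting, these become $DP$ and $D'Q$. Here $D,D'$ are $\Delta$-words, $P$ is a $\varphi$-word and $Q$ is a $\psi$-word. The four replacements cost at most $4A_j$ relators. Freely,
$$[DP,D'Q]=D\,(Z_1D'Z_1^{-1})\,(Z_2D^{-1}Z_2^{-1})\,(Z_3D'^{-1}Z_3^{-1})\,[P,Q],$$
with $Z_1=P$, $Z_2=PQP^{-1}$ and $Z_3=[P,Q]$. Distribute the conjugations over the boundedly many factors of $D$ and $D'$. Then everything before $[P,Q]$ sorts into a $\Delta$-word of length $O(L_j)$.

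In a $\wedge$-rule, $[P,Q]$ is the required $(\varphi\wedge\psi)$-word. In a cut we have $\psi=\neg\varphi$, and Lemma 5.2 deletes $[P,Q]$ with $O(L_j^4)$ relators. This proves the claim.

For the empty sequent, $W$ is empty. By (1), $A_j=2^{O(j)}$, and $j=O(\log S)$. □

### 5.3. THE MAIN THEOREM

THEOREM 5.1. *Fix bars of lengths $h\ge3$ and $v\ge2$.*

(a) *Every 3CNF formula with a Frege refutation of size $S$ has a $32$-reduction to $\Phi(B(w))$ for some untileable board $B(w)$ with $|w|\le S^{O(1)}$.*

(b) *If $B(w)$ is untileable and $|w|=m\geq 2$, then $\Phi(B(w))$ has a Frege refutation of size $m^{O(\log m)}$.*

*Proof.* (a) Apply Lemma 4.2 to the word of Lemma 5.3. The board is untileable because $\theta^j(a)\ne1$.

(b) We have $w\ne1$ in $F$. The matrices $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ represent $F$ faithfully, and the matrix of $w$ has entries of size at most $3^m$. By Chebyshev's bound, it differs from the identity modulo some prime $p=O(m)$. So $B(w)$ is obstructed by an invariant in $G=\mathrm{SL}_2(\mathbb Z_p)$, a group of order $O(m^3)$.

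Lemmas 2.3 and 2.1 give a tableau over $G$ of polynomial size, with $q=O(1)$. Its first row has a constant value $g_0\ne1$. Pad its width to a power of two.

For each row, each dyadic interval $J$ of positions and each $g\in G$, define a formula $\Pi_{J,g}$ saying that the product over $J$ is $g$. For a single position it has bounded size. If $J$ has halves $J',J''$, put
$$\Pi_{J,g}=\bigvee_{g'g''=g}\Pi_{J',g'}\wedge\Pi_{J'',g''}.$$
These formulas have size $m^{O(\log m)}$. By induction on $J$, there are proofs of size $m^{O(\log m)}$ that $\Pi_{J,g}$ holds for exactly one $g$.

Consider two consecutive rows. The complement of their window is a union of $O(\log m)$ dyadic intervals, whose formulas are the same in both rows. Distinguish cases according to the products over these intervals, and the values of the boundedly many variables involved in the window equation and in the clauses that imply it. There are $m^{O(\log m)}$ cases. In each case either a clause is false, or evaluation up the two trees gives the same total product. Chaining over all rows derives $g_0=1$ from $\Phi(B(w))$, a contradiction. □

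### 5.4. CONSEQUENCES FOR AUTOMATED REFUTATION

The bars are still as in Theorem 5.1.

COROLLARY 5.1. *There is an $\varepsilon'>0$ such that, for infinitely many $m$, some untileable $B(w)$ with $|w|=m$ has $\operatorname{lev}(\Phi(B(w)))\ge m^{\varepsilon'}$.*

*Proof.* Write $\Psi_{N,2}$ as a 3CNF formula, with four clauses per vertex. It has polynomial-size Frege refutations [28], and it has level $\Omega(N)$ by Lemma 3.2. Apply Theorem 5.1(a) and Lemma 1.1(b). □

Call a refutation system $\mathcal P$ *closed under local reductions* if the following holds for every fixed $q$. Whenever $\Psi$ has a $q$-reduction to $\Phi$, it has a $\mathcal P$-refutation of size polynomial in $|\Psi|$, $|\Phi|$ and the least size of a $\mathcal P$-refutation of $\Phi$. Some such condition is needed, since a special-purpose system can recognize $B(w)$ and freely reduce $w$. The system is *automatizable* if refutations can be found in time polynomial in the sizes of the formula and of its shortest refutation.

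COROLLARY 5.2. *Let $\mathcal P$ be closed under local reductions.*

(a) *$\mathcal P$ refutes all untileable $B(w)$ in quasipolynomial size if and only if it refutes every unsatisfiable 3CNF formula in size quasipolynomial in its least Frege refutation size.*

(b) *If $\mathcal P$ refutes all untileable $B(w)$ in polynomial size and is automatizable, then Blum integers can be factored by polynomial-size circuits.*

*Proof.* (a) One direction is Theorem 5.1(a). For the other, split the clauses of $\Phi(B(w))$ with auxiliary variables to obtain a 3CNF formula $\Phi'$. The clauses have bounded length, so $\Phi(B(w))$ reduces locally to $\Phi'$. By Theorem 5.1(b), $\Phi'$ has a quasipolynomial Frege refutation.

(b) Bonet, Pitassi and Raz [6] construct formulas $A_0(x,z)$ and $A_1(y,z)$ whose conjunction has a polynomial-size Frege refutation. They show that polynomial-size circuits which, given $z$, name an unsatisfiable one of the two would yield polynomial-size circuits for factoring Blum integers. With separate auxiliary variables we may take both formulas to be in 3CNF.

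If $A_1(\cdot,z)$ is satisfiable, substituting a solution gives a short Frege refutation of $A_0(\cdot,z)$. By Theorem 5.1(a), there is then a short $\mathcal P$-refutation. Run the proof search on $A_0(\cdot,z)$ for the corresponding polynomial time. Success shows that $A_0(\cdot,z)$ is unsatisfiable, and failure shows that $A_1(\cdot,z)$ is. □

## 6. Remarks and Further Research

The kernel in Lemma 4.1 is free of rank $(h-1)(v-1)$. For dominoes it is $\mathbb Z$, and the boundary word records only the difference between the numbers of black and white squares. For any other two lengths greater than one, the rank is at least two. This accounts for the contrast between the result of [13] and Theorem 5.1.

Part (a) of Theorem 5.1 is polynomial, while part (b) is quasipolynomial. We do not know whether all untileable $B(w)$ have polynomial-size Frege refutations. The natural approach needs polynomial-size formulas for the word problem of $F$. We have also not optimized the exponent in Corollary 5.1.

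The lower bound of Theorem 3.2 concerns the Wang tiles of a group. For an arbitrary set of polyominoes the relaxation can also succeed for other reasons, such as forced placements. It would be interesting to know which tile sets have bounded level on all untileable boards without holes.
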